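\documentclass[amsmath,amssymb,aps,prl,twocolumn,nobibnotes,floatfix]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue}
\DeclareMathOperator{\spec}{spec}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{Residual spectral instabilities from a single score field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A partially collapsed variational autoencoder has nonnegative curvature
toward reactivation of its dormant coordinates exactly when the decoder
variance is at least the upper edge of a conditional residual spectrum.
Li obtained this criterion from the full Hessian of the free energy and a
Hermite expansion of the decoder.
Here we give a short proof that uses neither.
The reconstruction error of a collapsed state does not depend on the
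collapsed coordinates, so the second variation involves only the first
derivative of the encoder, its score.
The decoupling of the active sector follows from the absence of a linear term.
Freezing the collapsed coordinates then reduces the criterion to the
discriminant of a quadratic polynomial.
One further substitution gives the entire mass spectrum, including any
continuous part.
The argument also shows why posterior means and widths become unstable at the
same threshold.
\end{abstract}
\maketitle

\textit{Introduction}---
The number of degrees of freedom in a learned representation changes at sharp
values of the regularization strength.
Clusters split during deterministic annealing when a conditional covariance
eigenvalue crosses a threshold set by the temperature~\cite{rose1990,rose1998},
and the information bottleneck acquires new components through similar
instabilities~\cite{chechik2005,wu2020}.
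In each case the transition is located by a second variation about the
representation already learned.

In a variational autoencoder (VAE)~\cite{kingma2014,rezende2014}, the
corresponding phenomenon is posterior collapse, in which a latent coordinate
stops carrying information about the data.
For linear models the thresholds are the eigenvalues of the data
covariance~\cite{tipping1999,lucas2019,dang2024}.
The largest eigenvalue also governs the fully collapsed state of a nonlinear
Gaussian VAE~\cite{li2025}, and thresholds for complete collapse are known for
other latent families and likelihoods when the decoder is
affine~\cite{doutsas2026}.

Partially collapsed states of nonlinear VAEs were treated by Li~\cite{li2026},
who established three statements.
The Hessian splits into an active and a collapsed sector.
The collapsed sector is nonnegative if and only if the decoder variance is at
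least the squared norm of a conditional residual operator.
Its mass spectrum is an explicit function of the residual spectrum.
That derivation, the only one we know of, computes the six kernels of the
Hessian at a general stationary point and checks which couplings vanish.
It then expands the decoder in Hermite modes and analyzes separate block
operators for the posterior mean and width, which turn out to have the same
threshold.
This coincidence suggests a question:
\textit{Can the criterion be obtained without resolving the fluctuations into
modes at all?}

Here we show that it can.
We describe an encoder fluctuation by its score, as Wu and Fischer did for the
information bottleneck~\cite{wu2020}, and treat the collapsed coordinates as
spectators that may be held fixed.
All three statements then follow from one expansion of the free energy, in
which the encoder density is differentiated only once.
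No result of Ref.~\cite{li2026} is assumed.

\textit{Collapsed fluctuations}---
Consider data $\bm x\in\mathbb R^N$, a standard Gaussian prior on
$\bm z\in\mathbb R^n$, a decoder with mean $\bm f(\bm z)$ and variance
$s\equiv\sigma'^2>0$, and an encoder
$q(\bm z|\bm x)=\prod_j\mathcal N(z_j;\mu_j(\bm x),\sigma_j^2(\bm x))$.
The free energy of the fields $\Phi=(\bm f,\bm\mu,\bm\sigma)$ is
\begin{align}
 \F[\Phi]={}&\frac1{2s}\Big\langle\int d\bm z\,q(\bm z|\bm x)\,
              |\bm x-\bm f(\bm z)|^2\Big\rangle_{\bm x}\notag\\
 &+\frac12\sum_j\big\langle\mu_j^2+\sigma_j^2-\ln\sigma_j^2\big\rangle_{\bm x},
 \label{eq:F}
\end{align}
where $\langle\cdot\rangle_{\bm x}$ is the average over $p_{\rm data}$.

Partition the latent indices into an active set $A$ and a nonempty set $C$.
We call a state $\Psi$ \textit{collapsed} if $\F[\Psi]<\infty$, its decoder
depends only on $\bm z_A$, and $\mu_c=0$, $\sigma_c=1$ for $c\in C$.
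The symbol $\E$ denotes the average over its joint law
$p_{\rm data}(\bm x)\,q_A(\bm z_A|\bm x)\,\varphi(\bm z_C)$, with $\varphi$ the
standard Gaussian density, and $\|\cdot\|$ is the associated $L^2$ norm.
Under this law $\bm z_C$ is independent of $(\bm x,\bm z_A)$, and hence of the
residual
\begin{equation}
 \bm r=\bm x-\bm f(\bm z_A).
\end{equation}

Let $\bar\Phi$ be a stationary collapsed state, and let $\bm K$ be the Hessian
of $\F$ there, with respect to the norm
$\|\delta\Phi\|^2=\|\delta\bm f\|^2+\|\delta\bm\mu\|^2+\|\delta\bm\sigma\|^2$.
Write $\delta\bm f=\delta\bm f^\parallel+\bm g$, where
$\delta\bm f^\parallel=\int d\bm z_C\,\varphi\,\delta\bm f$, so that $\bm g$ has
zero $\bm z_C$ average.
The orthogonal sectors of Ref.~\cite{li2026} are
\begin{equation}
 \delta\Phi_A=(\delta\bm f^\parallel,\delta\bm\mu_A,\delta\bm\sigma_A),\quad
 \delta\Phi_C=(\bm g,\delta\bm\mu_C,\delta\bm\sigma_C).
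\end{equation}
We differentiate along the dense set of \textit{admissible} $\delta\Phi_C$,
those with $\delta\bm\mu_C,\delta\bm\sigma_C$ bounded and $|\bm g|$ bounded by
a polynomial in $|\bm z_C|$.

Now perturb \textit{any} collapsed state $\Psi$, stationary or not, by
$t\,\delta\Phi_C$.
The encoder density is multiplied by a likelihood ratio
$\ell_t(\bm x,\bm z_C)=1+tS+O(t^2)$, with score
\begin{equation}
 S=\sum_{c\in C}\big[z_c\,\delta\mu_c(\bm x)+(z_c^2-1)\,\delta\sigma_c(\bm x)\big].
 \label{eq:score}
\end{equation}
The functions $z_c$ and $z_c^2-1$ are mutually orthogonal, with squared norms
$1$ and $2$.
The second line of Eq.~\eqref{eq:F} therefore changes by
\begin{align}
 D_t&=\frac{t^2}2\sum_{c\in C}\big(\|\delta\mu_c\|^2+2\|\delta\sigma_c\|^2\big)+O(t^3)
 \notag\\
 &=\frac{t^2}2\|S\|^2+O(t^3),
 \label{eq:KL}
\end{align}
the usual relation between relative entropy and Fisher
information~\cite{kullback1959}.
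The squared error becomes $|\bm r-t\bm g|^2$.
Since $\bm r$ does not depend on $\bm z_C$ and
$\int d\bm z_C\,\varphi\,\ell_t=1$, we have $\E[\ell_t|\bm r|^2]=\E|\bm r|^2$.
Thus, exactly,
\begin{align}
 &\F[\Psi+t\,\delta\Phi_C]-\F[\Psi]\notag\\
 &\qquad=D_t+\frac1{2s}\E\big[\ell_t\,(t^2|\bm g|^2-2t\,\bm r\cdot\bm g)\big].
 \label{eq:exact}
\end{align}
The factor multiplying $\ell_t$ is already of order $t$, so $\ell_t$ is needed
only to first order.
Moreover $\E[\bm r\cdot\bm g]=0$, because $\bm g$ has zero $\bm z_C$ average.
We obtain
\begin{align}
 \F[\Psi+t\,\delta\Phi_C]&=\F[\Psi]+\frac{t^2}2\,Q+O(t^3),
 \label{eq:expansion}\\
 Q&=\E\Big[S^2-\frac2s\,S\,\bm r\cdot\bm g+\frac1s|\bm g|^2\Big].
 \label{eq:Q}
\end{align}
The routine bound on the remainder is written out in the Supplemental Material.

Equation~\eqref{eq:expansion} has no linear term, and this alone decouples the
sectors.
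For any active direction along which $\F$ stays finite, the state
$\bar\Phi+a\,\delta\Phi_A$ is again collapsed.
Hence $\partial_t\F[\bar\Phi+a\,\delta\Phi_A+t\,\delta\Phi_C]$ vanishes at $t=0$
for every small $a$.
Its derivative at $a=0$, which is
$\langle\delta\Phi_A,\bm K\delta\Phi_C\rangle$, vanishes too.
Therefore
\begin{equation}
 \bm K=\bm K_A\oplus\bm K_C,\qquad
 \langle\delta\Phi_C,\bm K_C\,\delta\Phi_C\rangle=Q,
 \label{eq:split}
\end{equation}
where from now on $Q$, $\E$, and $\bm r$ refer to $\Psi=\bar\Phi$.

\textit{Residual criterion}---
The conditional residual operator maps square-integrable scalar functions
$h(\bm x)$ to square-integrable vector functions $\bm\chi(\bm z_A)$ by
\begin{equation}
 \cR h=\E[\bm r\,h\mid\bm z_A],\qquad
 \langle\bm\chi,\cR h\rangle=\E[h\,\bm r\cdot\bm\chi].
\end{equation}
As in Ref.~\cite{li2026}, we assume that it is bounded and set
$\cC=\cR^\dagger\cR$ and $\Lambda_*=\sup\spec\cC=\|\cR\|^2$.
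The main result is
\begin{equation}
 \boxed{\bm K_C\succeq0\quad\Longleftrightarrow\quad s\geq\Lambda_*.}
 \label{eq:criterion}
\end{equation}

To prove it, freeze $\bm z_C$ in Eq.~\eqref{eq:Q}.
Then $S$ is a function of $\bm x$ alone and $\bm g$ is a function of $\bm z_A$
alone, while the law of $(\bm x,\bm z_A)$ is unchanged.
Consequently
\begin{align}
 Q&=\int d\bm z_C\,\varphi\;B\big(S(\cdot,\bm z_C),\bm g(\cdot,\bm z_C)\big),
 \label{eq:average}\\
 B(h,\bm\chi)&:=\|h\|^2-\frac2s\langle\bm\chi,\cR h\rangle+\frac1s\|\bm\chi\|^2 .
 \label{eq:B}
\end{align}
In particular $Q$ is a bounded form, and these formulas extend by continuity to
the whole collapsed sector.

By Eq.~\eqref{eq:average}, \textit{every value of $Q$ is an average of values
of $B$}.
Conversely, \textit{every value of $B$ is a value of $Q$}.
Indeed, take $\delta\mu_c=h$ and $\bm g=z_c\bm\chi$ for one $c\in C$, with all
other fluctuations zero.
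Then $S=z_ch$ and $Q=B(h,\bm\chi)\,\E z_c^2=B(h,\bm\chi)$.
So $Q\geq0$ if and only if $B\geq0$.
Finally, the quadratic polynomial $u\mapsto B(uh,\bm\chi)$ is nonnegative on
$\mathbb R$ exactly when
\begin{equation}
 \langle\bm\chi,\cR h\rangle^2\leq s\,\|h\|^2\|\bm\chi\|^2 .
 \label{eq:disc}
\end{equation}
This holds for all $h$ and $\bm\chi$ exactly when $\|\cR\|^2\leq s$, which
proves Eq.~\eqref{eq:criterion}.
It also shows that for $s<\Lambda_*$ a negative direction exists within each
single collapsed coordinate.

\textit{Mass spectrum}---
The criterion required no spectral information about $\bm K_C$, but that
information is also contained in Eq.~\eqref{eq:average}.
With $k=1$ for the mean and $k=2$ for the width, define
\begin{equation}
 m^2_{k,\pm}(\Lambda)=\frac{1+ks\pm\sqrt{(1-ks)^2+4k\Lambda}}{2s}.
 \label{eq:masses}
\end{equation}
We claim that
\begin{equation}
 \spec\bm K_C=\{1/s\}\cup\bigcup_{k=1,2}\ \bigcup_{\pm}\ m^2_{k,\pm}(\spec\cC).
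 \label{eq:spectrum}
\end{equation}

Write $\eta_{1c}=\delta\mu_c$ and $\eta_{2c}=\delta\sigma_c$.
Applying $\cR$ to $S$ at each fixed $\bm z_C$ gives a decoder fluctuation
$\cR S$ with zero $\bm z_C$ average.
The orthogonality used in Eq.~\eqref{eq:KL} gives
$\|S\|^2=\sum_{k,c}k\|\eta_{kc}\|^2$ and
$\|\cR S\|^2=\sum_{k,c}k\langle\eta_{kc},\cC\eta_{kc}\rangle$.
For real $\omega\neq1/s$, substitute $\bm g'=\bm g-\cR S/(1-s\omega)$.
This is the completion of squares of Ref.~\cite{li2026}, with a spectral
parameter included.
It yields
\begin{align}
 Q-\omega\|\delta\Phi_C\|^2={}&\frac{1-s\omega}{s}\|\bm g'\|^2\notag\\
 &+\sum_{k,c}\frac{k\,\langle\eta_{kc},[\Lambda_k(\omega)-\cC]\eta_{kc}\rangle}
                  {s(1-s\omega)},
 \label{eq:shear}
\end{align}
where $\Lambda_k(\omega)=s(1-s\omega)(1-\omega/k)$.
The substitution is bounded and has a bounded inverse.
Thus the self-adjoint operator $\bm K_C-\omega$ is invertible if and only if
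both operators $\Lambda_k(\omega)-\cC$ are, and its kernel is given by
\begin{equation}
 \cC\eta_{kc}=\Lambda_k(\omega)\,\eta_{kc},\qquad
 \bm g=\frac{\cR S}{1-s\omega}.
 \label{eq:modes}
\end{equation}
The roots of $\Lambda_k(\omega)=\Lambda$ are the numbers in
Eq.~\eqref{eq:masses}.
The excluded value $1/s$ is always an eigenvalue: it belongs to every pure
decoder fluctuation orthogonal to all $\cR S$, for example
$\bm g=(z_c^3-3z_c)\bm\chi$.
This proves Eq.~\eqref{eq:spectrum}.

Equation~\eqref{eq:modes} gives one copy of each coupled mode for every $c\in C$.
Pure encoder fluctuations $\eta_{kc}\in\ker\cR$ have squared mass $k$.
Each lower branch $m^2_{k,-}(\Lambda)$ is decreasing, is at most $1/s$, and has
the sign of $s-\Lambda$.
Hence $\bm K_C$ has a positive gap for $s>\Lambda_*$, and the gap closes at
$s=\Lambda_*$.
There a zero mode exists precisely when $\Lambda_*$ is an eigenvalue of $\cC$,
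and it satisfies $\bm g=\cR S$.

\textit{Discussion and conclusions}---
The proof of Eq.~\eqref{eq:criterion} never distinguishes the posterior mean
from the posterior width, which explains their common threshold.
In fact the Gaussian form of the fluctuation is irrelevant.
Let $\ell_t=1+tS$ for any bounded $S(\bm x,\bm z_C)$ with zero $\bm z_C$ average.
The relative entropy changes by
$\E[\ell_t\ln\ell_t]=\tfrac12t^2\|S\|^2+O(t^3)$, so
Eqs.~\eqref{eq:exact}--\eqref{eq:Q} and \eqref{eq:average} still hold.
The choice $S=\operatorname{sgn}(z_c)h$, $\bm g=\operatorname{sgn}(z_c)\bm\chi$
gives $Q=B(h,\bm\chi)$, and the threshold is again $\Lambda_*$.
An affine decoder cannot follow an arbitrary score in this way.
This is consistent with the latent-dependent factor found by Doutsas and
Figliuzzi~\cite{doutsas2026}, whose analysis of complete collapse likewise
combines the Hessian of the relative entropy with a Cauchy--Schwarz bound.

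Two hypotheses play little role.
Boundedness of $\cR$ is not needed for the criterion on admissible
fluctuations, since the argument can be run with bounded $h$ and $\bm\chi$
throughout.
An unbounded $\cR$ simply means a negative direction at every $s$.
Stationarity of $\bar\Phi$ is not used in the computation either.
Its role is to make $\bar{\bm f}=\E[\bm x|\bm z_A]$, so that
$\cR h=\operatorname{Cov}(\bm x,h\mid\bm z_A)$.

Equation~\eqref{eq:disc} also recovers the known limits (see Supplemental
Material).
Complete collapse gives the largest covariance eigenvalue.
A linear VAE on Gaussian data gives the largest unrepresented eigenvalue, and
this holds for all fluctuations, not only the linear ones examined in
Ref.~\cite{li2026}.

Like the original result, ours concerns curvature in the collapsed sector.
Stability of the whole state also involves $\bm K_A$.
The interpretation of successive marginal points as a cascade, which
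Ref.~\cite{li2026} supports numerically, rests on a continuity assumption about
stationary branches that we have not addressed.
Because Eq.~\eqref{eq:exact} is exact, it may be a convenient starting point
for that finite-amplitude problem.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\begin{center}
\bfseries Supplemental material for\\
``Residual spectral instabilities from a single score field''
\end{center}

\subsection{Admissible fluctuations and the remainder}

This section supplies the analytic details behind
Eqs.~\eqref{eq:expansion} and \eqref{eq:split}.
Admissible fluctuations are dense in the collapsed sector: approximate each
field in $L^2$ by a bounded one, and subtract from the decoder field its
$\bm z_C$ average.

Fix an admissible $\delta\Phi_C$, with $|\bm g|\leq M(1+|\bm z_C|)^p$.
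Choose $t_0>0$ so that $|t\,\delta\mu_c|\leq1$ and $|t\,\delta\sigma_c|\leq1/2$
for $|t|\leq t_0$.
The density
\begin{equation}
 \varphi\,\ell_t=\prod_{c\in C}
 \mathcal N\big(z_c;\,t\,\delta\mu_c(\bm x),\,[1+t\,\delta\sigma_c(\bm x)]^2\big)
\end{equation}
then has moments bounded uniformly in $\bm x$ and $t$.
Each of its $t$ derivatives is the same density times a polynomial in $\bm z_C$
with uniformly bounded coefficients.
Taylor's formula gives a constant $M'$, independent of $\bm x$, such that
\begin{equation}
 \int d\bm z_C\,\varphi\,(1+|\bm z_C|)^{2p}\,|\ell_t-1|\leq M'|t|,\qquad
 \int d\bm z_C\,\varphi\,(1+|\bm z_C|)^{p}\,|\ell_t-1-tS|\leq M't^2 .
\end{equation}
The two terms dropped from Eq.~\eqref{eq:exact} therefore obey
\begin{equation}
 t^2\,\big|\E[(\ell_t-1)|\bm g|^2]\big|\leq M^2M'|t|^3,\qquad
 |t|\,\big|\E[(\ell_t-1-tS)\,\bm r\cdot\bm g]\big|\leq MM'|t|^3\,\E|\bm r| .
\end{equation}
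Here $\E|\bm r|\leq\sqrt{2s\F[\Psi]}<\infty$ by Eq.~\eqref{eq:F}.
This proves Eq.~\eqref{eq:expansion}.
The same bounds on derivatives show that $\F$ is smooth in the amplitudes of any
finite set of admissible fluctuations, so $Q$ is the quadratic form of its
Hessian.

In the main text we read the mixed elements of $\bm K$ as mixed partial
derivatives.
The splitting also holds if $\bm K$ is defined only by expansions along lines,
$\F[\bar\Phi+a\,\delta\Phi]=\F[\bar\Phi]
+\tfrac12a^2\langle\delta\Phi,\bm K\delta\Phi\rangle+o(a^2)$.
The estimates above and Eq.~\eqref{eq:Q} give
$\F[\Psi+t\,\delta\Phi_C]-\F[\Psi]=O(t^2)$, uniformly over collapsed states of
bounded free energy.
Take $\Psi=\bar\Phi+a\,\delta\Phi_A$ and $t=\epsilon a$, divide by $a^2$, and let
$a\to0$.
The result is
$\epsilon\langle\delta\Phi_A,\bm K\delta\Phi_C\rangle+\tfrac12\epsilon^2Q=O(\epsilon^2)$,
so the mixed element is zero.

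\subsection{The fully collapsed and linear limits}

Let the data covariance $\bm\Sigma_X$ have eigenvalues $\lambda_\alpha$ and
orthonormal eigenvectors $\bm e_\alpha$, and put
$y_\alpha=\bm e_\alpha\cdot(\bm x-\langle\bm x\rangle_{\bm x})$.
For $A=\varnothing$, the stationary residual is
$\bm r=\bm x-\langle\bm x\rangle_{\bm x}$ and $\bm\chi$ is a constant vector.
Thus $\cR^\dagger\bm\chi=\bm r\cdot\bm\chi$ and $\cR\cR^\dagger=\bm\Sigma_X$.
The nonzero spectra of $\cC$ and $\bm\Sigma_X$ coincide, and
$\Lambda_*=\lambda_{\max}(\bm\Sigma_X)$, the threshold of Ref.~\cite{li2025}.

Now let the data be Gaussian, and let $A$ label principal directions with
$\lambda_a>s$.
The linear background~\cite{lucas2019,dang2024,li2026} is
\begin{equation}
 \bar{\bm f}=\langle\bm x\rangle_{\bm x}+\sum_{a\in A}\sqrt{\lambda_a-s}\;z_a\bm e_a,\qquad
 \bar\mu_a=\frac{\sqrt{\lambda_a-s}}{\lambda_a}\,y_a,\qquad
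 \bar\sigma_a^2=\frac{s}{\lambda_a}.
\end{equation}
The pairs $(y_a,z_a)$ are independent of each other and of the remaining
$y_\alpha$, with $\E z_a^2=1$ and $\E[y_az_a]=\sqrt{\lambda_a-s}$.
It follows that $\bm r$ is uncorrelated with $\bm z_A$, and so independent of it,
since the two are jointly Gaussian.
Its covariance has eigenvalue $s$ along $\bm e_a$ for $a\in A$, and
$\lambda_\alpha$ along $\bm e_\alpha$ for $\alpha\notin A$.
Set $\lambda_{\rm out}=\max_{\alpha\notin A}\lambda_\alpha$, or zero if no such
direction exists.
For all $h$ and $\bm\chi$, the Cauchy--Schwarz inequality gives
\begin{equation}
 \langle\bm\chi,\cR h\rangle^2\leq\|h\|^2\,\E(\bm r\cdot\bm\chi)^2
 \leq\max(s,\lambda_{\rm out})\,\|h\|^2\|\bm\chi\|^2 .
\end{equation}
Thus $\cR$ is bounded, and Eq.~\eqref{eq:disc} holds whenever
$s\geq\lambda_{\rm out}$.
If instead $\lambda_\alpha>s$ for some $\alpha\notin A$, the choice $h=y_\alpha$,
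$\bm\chi=\bm e_\alpha$ violates Eq.~\eqref{eq:disc}, because
$\lambda_\alpha^2>s\lambda_\alpha$.
Hence
\begin{equation}
 \bm K_C\succeq0\quad\Longleftrightarrow\quad s\geq\lambda_{\rm out}.
\end{equation}
The violating fluctuation is linear, so the threshold is the same whether or not
nonlinear fluctuations are allowed.
This agrees with the reverse water-filling solution of the Gaussian
rate--distortion problem~\cite{cover2006}.

\end{document}
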